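# A Short Proof That Grid Polygons Can Be Identified with Few Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bultman and Maass proved that a convex polygon with at most $k$ edges, with angles in $[\rho,\pi-\rho]$ and edge lengths at least $16\lceil 1/\rho\rceil$, can be identified on the $n\times n$ grid from one positive point with $O(k(1/\rho+\log n))$ membership queries. We give a short, self-contained proof with the same hypotheses and the same bounds on queries and time. It includes a half-page solution of the central problem of learning a single edge. The learner makes a bounded number of sweeps through the rows and columns of the grid, and it never has to find the adjacent edge at a vertex.

## 1. INTRODUCTION

Two concept classes over the grid $G_n=\{0,\dots,n-1\}^2$ are studied here. The class $\mathrm{HALFSPACE}^2_n$ consists of the sets

$$\{(x,y)\in G_n \mid \alpha_1x+\alpha_2y\ge\alpha_3\},\qquad \alpha\in\mathbb Z^3-\{0\}.$$

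For $0<\rho\le\pi/2$, the class $k\text{-HALFSPACE}^2_{n,\rho}$ consists of the sets $P\cap G_n$, where $P\subseteq[1,n-2]^2$ is a convex polygon with at most $k$ edges, all its angles lie in $[\rho,\pi-\rho]$, and all its edges have length at least $16\lceil1/\rho\rceil$.

In Angluin's model [Ang88], the learner knows the class and must identify a target $C$ in it by asking "$z\in C$?" for grid points $z$. The optimal worst-case number of such membership queries for a class $\mathcal C$ is denoted by $\mathrm{MEMB}(\mathcal C)$.

Bultman and Maass [BM95] showed that $O(\log n)$ queries suffice for halfplanes. From this they derived their main theorem, the bound $O(k(1/\rho+\log n))$ for polygons. We prove both results in full, as Theorems 2.1 and 3.1.

There are other approaches to halfplanes. A halfplane on the grid is specified by at most four labelled points (see [Zol01, ABZ15]). Together with Helly's theorem and the general halving method of [Heg95], this gives the query bound, although it does not by itself give polylogarithmic time. As we recall it, [Zol01] also gives a direct algorithm with $6\log n+O(1)$ queries. We have not consulted that text and claim no priority over it for Section 2. For polygons, Zamaraeva [Zam15] studies teaching sets, and Goldberg and Kwek [GK00] allow queries that are not confined to the given grid. We know of no proof of the polygon theorem other than the original one.

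Our learner collects the *corners* of $C$, by which we mean the vertices of its convex hull. We reserve the word *vertex* for $P$. The corners determine $C$, since $C=\operatorname{conv}(C)\cap\mathbb Z^2$. Learning a concept through its convex hull is the theme of [Heg94].

In Section 2 we find the corners along one edge by alternately shearing the grid and exchanging rows with columns. This is Euclid's algorithm, in a form familiar from two-variable integer programming [HW76, Kan80] and lattice point counting [Bre14]. In Section 3 we regard the upper boundary of $P$ as the graph of a concave function and sweep along it. Section 4 compares the two proofs.

We retain several ideas from [BM95], but use none of its lemmas. These ideas are the recursion on a thin strip, the initial search on a ring, the tracing of an edge by doubling and then bisecting, and the exhaustive search near vertices.

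## 2. LEARNING A HALFPLANE

Throughout, $e=(0,1)$ and logarithms are binary. Suppose that an integer $i$ passes some test and $i+d$ fails it. *Binary search* then finds, with $\lceil\log d\rceil$ tests, an integer $j\in[i,i+d)$ such that $j$ passes and $j+1$ fails. The test need not be monotone.

**THEOREM 2.1.** $\mathrm{MEMB}(\mathrm{HALFSPACE}^2_n)=\Theta(\log n)$. *Moreover, coefficients $\alpha\in\mathbb Z^3-\{0\}$ that define the target can be found with $O(\log n)$ queries in time polynomial in $\log n$.*

*Proof.* The class has more than $n$ members, so $\log n$ queries are necessary. The upper bound rests on the following lemma.

**LEMMA 2.2.** *Let $H$ be an unknown open or closed halfplane. Suppose we are given lattice points $p,q\in H$ with $p+e,\,q+e\notin H$, and let $X=q_x-p_x\ge0$. Put*

$$\Pi=\operatorname{conv}\{p,q,p+e,q+e\},\qquad D=\{z\in H\cap\mathbb Z^2\mid p_x\le z_x\le q_x\}.$$

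*With at most $4\log(X+1)$ queries to $H$, all at lattice points of $\Pi$, one can compute a list $S$ of $O(\log(X+2))$ points that contains a maximizer over $D$ of every linear function $\varphi$ with $\varphi(e)>0$.*

*Proof.* We use induction on the *width* $X$. If $X=0$, take $S=\{p\}$. Otherwise apply an integer shear $(x,y)\mapsto(x,y-cx)$, a translation, and if necessary a left-right reflection with an exchange of $p$ and $q$, to obtain

$$p=(0,0),\qquad q=(X,Y),\qquad 0\le Y\le X/2.$$

Both $H$ and its complement are convex, and $H$ lies below its border line. Hence for $0\le x\le X$,

$$(x,y)\in H\ \text{ if } y\le xY/X,\qquad (x,y)\notin H\ \text{ if } y\ge xY/X+1. \tag{1}$$

In these columns, therefore, a point outside $\Pi$ needs no query.

If $Y=0$, take $S=\{p,q\}$. Otherwise put $d=\lceil X/Y\rceil$. By (1), row $1$ enters $H$ between columns $0$ and $d$, and row $Y$ enters $H$ between columns $X-d$ and $X$. Binary search finds the leftmost lattice points $p',q'$ of $H$ in these two rows. Since $X/Y\ge2$, this costs at most $2\lceil\log(X/Y)\rceil\le4\log(X/Y)$ queries.

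After the quarter turn that takes $(-1,0)$ to $e$, the points $p',q'$ form an instance of width $Y-1$. Its parallelogram lies within the old columns $0,\dots,X$, so each of its queries is answered by (1) or by a query in $\Pi$. Let $S'$ be its list, and take $S=S'\cup\{p,q\}$. The total number of queries is at most

$$4\log(X/Y)+4\log Y=4\log X.$$

The width is at least halved at each level, which gives the bound on $|S|$.

Now let $\varphi(e)>0$. All points of $D$ have $x\le X$ and $y\le Y$, so $q$ is a maximizer if $\varphi(1,0)\ge0$. Suppose that $\varphi(-1,0)>0$. Then $p$ is best among the points of $D$ with $y\le0$. By induction, $S'$ contains a best lattice point $s$ of $H$ in the rows $1,\dots,Y$. It is the leftmost such point in its row, so $s\in D$ by (1). Thus $p$ or $s$ is a maximizer over $D$. ∎

The recursion has logarithmic depth and uses only integer changes of coordinates. For $p,q\in G_n$ it therefore runs in time polynomial in $\log n$. We apply it through the following claim.

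**Claim 2.3.** *Let $C$ be a finite set that contains the highest point of each column of $D$. If $z\in D$ is a corner of $C$ and $z-e\in C$, then $z\in S$.*

*Proof.* The corner $z$ is the unique maximizer over $C$ of some linear $\varphi$, and $z-e\in C$ gives $\varphi(e)>0$. A maximizer $s\in S$ of $\varphi$ over $D$ is highest in its column, so $s\in C$. Since $\varphi(s)\ge\varphi(z)$, we have $s=z$. ∎

We return to the theorem. Let $C=H\cap G_n$, where $H$ is an open or closed halfplane. Determine $C$ on the bottom and top rows by querying their ends and using binary search. Call a column *mixed* if its two ends have different labels. The label is constant on every other column.

If there is a mixed column, reflect the grid if necessary so that $H$ lies below its border line. The mixed columns are then those $x$ with $(x,0)\in H$ and $(x,n-1)\notin H$, so they form an interval. Find the highest points $p,q$ of $C$ in the first and last of them by binary search. Apply Lemma 2.2 and query the grid points of $S$.

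A corner of $C$ in the bottom or top row is an end of the known interval of $C$ in that row. Any other corner has a vertical neighbour in $G_n-C$. It therefore lies in a mixed column, and belongs to $S$ by Claim 2.3. We thus have $O(\log n)$ points of $C$ that include all its corners. Repeat the procedure for $G_n-C$.

If $C=G_n$, output $(1,0,0)$. Otherwise require $\alpha_1x+\alpha_2y\ge\alpha_3$ at the collected points of $C$, and $\alpha_1x+\alpha_2y\le\alpha_3-1$ at those of $G_n-C$. The coefficients of the target satisfy this system, and by convexity every solution defines $C$. There are three unknowns and $O(\log n)$ inequalities, so eliminating the unknowns in turn gives a rational solution in polynomial time. Clearing denominators completes the proof of Theorem 2.1. ∎

## 3. LEARNING A POLYGON

**THEOREM 3.1.** *Every $C\in k\text{-HALFSPACE}^2_{n,\rho}$ can be identified exactly from any given point $p_0\in C$ with $O(k(1/\rho+\log n))$ membership queries, in time polynomial in $k$, $\log n$ and $1/\rho$.*

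*Proof.* Let $C=P\cap G_n$ and $m=\lceil1/\rho\rceil$. The learner *records* $p_0$ and every point that receives the answer "yes". It outputs the convex hull of the recorded points, so we must ensure that every corner of $C$ is recorded. Points outside the grid count as negative without a query.

Write

$$P=\{(x,y)\mid A\le x\le B,\ g(x)\le y\le f(x)\}.$$

The functions $f$ and $f-g$ are concave, and $f$ is piecewise linear with fewer than $k$ breakpoints. Every exterior angle of $P$ is at least $\rho$, and $\tan'\ge1$. Hence

$$\text{the slope of } f \text{ drops by at least } 1/m \text{ at each breakpoint.} \tag{2}$$

Column $x$ is *occupied* if it meets $C$. Its *top* is then $(x,F(x))$, where $F(x)=\lfloor f(x)\rfloor$. Rows $0$ and $n-1$ miss $C$, so from any point of $C$ binary search finds the highest and lowest points of $C$ in the same column.

**LEMMA 3.2.** *Let $K$ be the convex set of centres of discs of radius $3/2$ contained in $P$. Every point of $P$ is within distance $4m$ of $K$. In particular, $f(x)-g(x)\ge3$ for $A+4m\le x\le B-4m$.*

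*Proof.* The points within distance $4m$ of $K$ form a convex set, so it suffices to consider a vertex $v$. Its angle $\theta$ satisfies

$$\sin\theta\ge\sin(1/m)\ge(\sin1)/m>3/(4m).$$

The initial segments of length $16m$ of the two edges at $v$ span a triangle in $P$. Its area is at least $96m$ and its semiperimeter is at most $32m$, so its inradius is at least $3$. Shrink the incircle towards $v$ until its radius is $3/2$. Its centre is then in $K$, at distance $(3/2)/\sin(\theta/2)\le3/\sin\theta\le4m$ from $v$.

The last assertion follows because the projection of $K$ on the $x$-axis contains $[A+4m,B-4m]$. ∎

The algorithm has three subroutines.

**START.**

*Input:* $p_0\in C$.

*Output:* A lattice square $[x_0,x_0+1]\times[y_0,y_0+1]\subseteq P$.

*Queries:* $O(m)$.

Query all grid points within distance $3/2$ of the circle of radius $4m$ about $p_0$. Return a unit square whose four lattice points are positive.

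To see that one exists, note that some vertex of $P$ is at distance at least $8m$ from $p_0$. By Lemma 3.2, $K$ has a point at distance at least $4m$ from $p_0$, and also one at distance at most $4m$. So $K$ meets the circle in a point $c$. Since $\sqrt2<3/2$, a unit lattice square containing $c$ lies in $P$, and its four lattice points have been queried.

**STEP.**

*Input:* The top of a column $x\ge x_0$.

*Output:* The top of column $x+1$, or "fail". It does not fail if $x\le B-4m$.

*Queries:* $O(\log n)$.

Let $u\le v$ be the least and greatest heights of points of $C$ in column $x$. Query column $x+1$ at the heights

$$u,\qquad v,\qquad \lfloor(u+v)/2\rfloor,\qquad \lceil(u+v)/2\rceil.$$

If some answer is positive, find the top by binary search. Otherwise fail.

Suppose that $x\le B-4m$, and let $J=[g(x+1),f(x+1)]$. The set $\{c\mid c+[0,1]^2\subseteq P\}$ is convex and contains both $(x_0,y_0)$ and $K$, so it has a point with abscissa $x$. Hence $J$ contains an integer of $[u,v]$. Since $x+2\le B$, concavity of $f-g$ shows that $J$ has length at least $(v-u)/2$. If $J$ contains neither $u$ nor $v$, it lies between them and therefore contains $(u+v)/2$. As it also contains an integer, it contains one of the two roundings. So STEP succeeds.

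**LEAP.**

*Input:* The tops of columns $a$ and $a+1$.

*Output:* The top of a column $b>a$, and an affine function $\ell$, such that

(i) if column $b+1$ is occupied, then $f$ has a breakpoint in $(a,b+1)$;

(ii) $|f(x)-\ell(x)|<14$ for all integers $x\in[a,b]$;

(iii) every corner of $C$ that is the top of one of the columns $a,\dots,b$ is recorded.

*Queries:* $O(m+\log n)$.

Translate so that $a=0$ and $F(0)=0$. For a column $t>0$ with known top, put $\ell_t(x)=xF(t)/t$. Say that column $x$ *passes the $t$-test* if it is occupied and $|F(x)-\ell_t(x)|<2$. There are at most four consecutive candidates for such a top, so five queries perform the test and find the top if the column passes.

Start with $t=1$, and double $t$ as long as column $2t$ passes the $t$-test. When this stops, column $t$ passes the $t$-test and column $2t$ fails it. Binary search gives $b\in[t,2t)$ such that $b$ passes and $b+1$ fails. Put $\ell=\ell_t$. So far we have used $O(\log n)$ queries.

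For (i), suppose that column $b+1$ is occupied and $f$ is affine on $[0,b+1]$. The values of $f-\ell$ at $0$ and $t$ lie in $[0,1)$, so its value at $b+1\in(t,2t]$ lies in $(-1,2)$. Then $b+1$ passes the test, a contradiction.

If $t=1$, then $b=1$ and (ii) and (iii) already hold. Let $t\ge2$, and consider the concave function $h=f-\ell+2$. It is positive at $0$ and at $b$, hence on $[0,b]$. Column $t$ passed the $(t/2)$-test, so $F(t/2)-\ell(t/2)<1$ and $h(t/2)<4$. Let $x\in[0,b]$. Since $b/4\le t/2\le b/2$, the number $t/2$ is a convex combination of $x$ and one of $0,b$, in which $x$ has weight at least $1/4$. Thus

$$0<h(x)\le4h(t/2)<16, \tag{3}$$

which proves (ii).

To achieve (iii), take the columns of $[0,b]$ within distance $32m$ of $0$ or $b$. In each, query all points within vertical distance $15$ of the graph of $\ell$. These $O(m)$ queries find the tops of the occupied columns among them. If $b\le64m$, we are done.

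Otherwise let $I=[32m,b-32m]$. By (3) and concavity, at each $x\in I$ the left and right slopes of $h$ satisfy

$$h'_-(x)\le\frac{h(x)-h(0)}{x}<\frac1{2m},\qquad h'_+(x)\ge\frac{h(b)-h(x)}{b-x}>-\frac1{2m}.$$

By (2), $f$ is therefore affine on $I$. Let $H$ be the closed halfplane below the corresponding line. Lemma 3.2 gives $f-g\ge3$ on $I$, so each column in $I$ has a top $z$, and $z-e\in C$.

Apply Lemma 2.2 to $H$ and the known tops of the two end columns of $I$. Points of $\Pi$ satisfy $y>f(x)-1$, so at lattice points of $\Pi$ a query to $C$ answers the query to $H$. Finally, query the points of $S$. Claim 2.3 gives (iii).

**The algorithm.** Perform the following in each of the four rotations of the grid.

1. Run START, and find the tops of columns $x_0$ and $x_0+1$.

2. Sweep to the right, beginning with $a=x_0$. Run LEAP from $a$ to obtain $b$, and run STEP at $b$. If STEP succeeds, repeat with $a=b$. If it fails, stop and put $x_R=b$. Sweep to the left from column $x_0+1$ in mirror image, stopping at a column $x_L$. By the guarantee of STEP,
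$$x_L<A+4m,\qquad x_R>B-4m. \tag{4}$$
By (ii), we now have an estimate of $f$, with error less than $14$, at every integer in $[x_L,x_R]$.

3. If $x_R-x_L\ge m$, draw the line through the estimates at $x_R-m$ and $x_R$. In the $4m$ columns after $x_R$, query all points within vertical distance $127$ of this line. Do the same in mirror image at $x_L$.

**Cost.** Each LEAP of the rightward sweep, except the last, is followed by a successful STEP. By (i), its interval $(a,b+1)$ contains a breakpoint. The next LEAP begins at $b$ and the one after it at $b+1$ or later, so no breakpoint lies in more than two of these intervals. A sweep therefore makes at most $2k$ calls to LEAP and to STEP.

Parts 1 and 3 use $O(m+\log n)$ queries. The total is $O(k(m+\log n))$, and $m=O(1/\rho)$. Apart from Lemma 2.2, the computation consists of arithmetic on numbers with $O(\log(nm))$ bits and one planar convex hull. It is polynomial in $k$, $m$ and $\log n$.

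**Correctness.** Let $z$ be a corner of $C$. Let $r\ge0$ be largest such that the four points $z\pm(r,0)$ and $z\pm(0,r)$ lie in $P$. Then $r<1$, since otherwise $z\pm e\in C$. One of the four points lies on an edge $E$.

Consider a rotation in which the outer normal $\nu$ of $E$ satisfies $\nu_y\ge|\nu_x|$. Among the four points, $z+re$ has the largest inner product with $\nu$, so it lies on $E$. Hence $z$ is the top of its column, and the edge $E$ above it has slope in $[-1,1]$. The horizontal extent of $E$ is at least $16m/\sqrt2>11m$. By (4) we have $x_R-x_L>3m$, so part 3 is executed.

If $x_L\le z_x\le x_R$, then $z$ is recorded by (iii). Otherwise we may assume by symmetry that $z_x>x_R$. By (4), $z_x=x_R+\lambda m$ with $0<\lambda<4$, and the left end of $E$ has abscissa less than $B-11m<x_R-m$. Thus $f$ is affine on $[x_R-m,z_x]$. At $z_x$, the line of part 3 differs from $f$ by less than

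$$14(1+\lambda)+14\lambda<126.$$

So $z$ is queried and recorded. This completes the proof of Theorem 3.1. ∎

## 4. BOXES AND COMPARISON WITH THE ORIGINAL PROOF

**COROLLARY 4.1.** *For fixed $k$ and $\rho$, every target in $k\text{-HALFSPACE}^2_{n,\rho}$ can be identified from one of its points with $O(\log n)$ queries in time polynomial in $\log n$. This includes the rectangles in $[1,n-2]^2$, of any orientation, whose sides have length at least $16$.*

*Proof.* Apply Theorem 3.1, with $k=4$ and $\rho=\pi/2$ for rectangles. ∎

Section 4 of [BM95] has two supplements to the main theorem that we do not treat. One covers thinner rectangles, and the other outputs a polygon with at most $k$ vertices when $k$ and $\rho$ are fixed.

*Remark 4.2.* For a single edge, [BM95] reduces the width from $X$ to $2\sqrt X$. That step needs a rational approximation theorem, the construction of a skew grid, and an analysis of the repeated crossings of a line with a zigzag path. Lemma 2.2 only halves the width. This suffices because the costs $4\log(X/Y)$ telescope, and all three ingredients disappear. We have not tried to match the constant factors of [BM95].

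*Remark 4.3.* For polygons, [BM95] travels around the boundary. It guesses starting points that lie on a common edge, encloses each vertex in a small region, finds the adjacent edge by a case analysis, and finally compares the outcomes of its guesses. A different halfplane algorithm would leave all these steps in place.

Here none of them is needed. LEAP may start at any two adjacent occupied columns, because (3) shows afterwards that the middle of the leap lies on one edge. STEP is the same whether or not a vertex is near. The thin tips of $P$, where $C$ may be disconnected, are covered by one linear extrapolation at the end of each sweep.
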